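\documentclass[a4paper,oneside,10pt]{article}
\usepackage[english]{babel}
\usepackage[T1]{fontenc}
\usepackage[a4paper,margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title{A Short Proof of the Ji--Xu Maximum Principle for Control Systems with Quadratic Generators and Sample-wise Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\textbf{Abstract}. Ji and Xu obtained a stochastic maximum principle for forward-backward control systems whose terminal forward state must lie almost surely in a convex set. In their setting the backward equation is scalar, with a quadratic generator and a bounded terminal function, and the forward diffusion is invertible in the control. We give a short proof under the same assumptions. The optimal terminal state is perturbed only on the event that a localizing stopping time reaches the horizon. For such perturbations one $L^2$ estimate gives a first-order expansion, and a classical finite-dimensional argument gives the multipliers. Beyond the well-posedness of the state equation, no theory of quadratic backward equations or of BMO martingales is used, and neither variational equations nor Ekeland's principle are needed. The convex set need not be closed, and square-integrable controls are allowed.

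\section{Introduction}

Backward stochastic differential equations (BSDEs) whose generators grow quadratically in $z$ describe risk-sensitive costs and robust recursive utilities. Their theory for bounded terminal values goes back to Kobylanski \cite{Kob}. Ji and Xu \cite{JX} studied the minimization of $\E[h(X_T,Y_0)]$ for the controlled system
\begin{equation}\label{fbsde}
\left\{
\begin{aligned}
dX_t&=b(t,X_t,u_t)\,dt+\sigma(t,X_t,u_t)\,dW_t, & X_0&=x_0,\\
dY_t&=-f(t,X_t,Y_t,Z_t,u_t)\,dt+Z_t^{\intercal}dW_t, & Y_T&=\Phi(X_T),
\end{aligned}
\right.
\end{equation}
under the sample-wise constraint $X_T\in K$, $\PP$-a.s. Here $K$ is convex, $f$ has quadratic growth in $z$, $\Phi$ is bounded, and $\sigma$ is invertible in $u$; see Assumptions \ref{A1} and \ref{A2}. Their main result \cite[Theorem 3.12]{JX} is a stochastic maximum principle (SMP), which takes the form of a pointwise inequality for the optimal terminal state. Our purpose is to prove it more simply. It appears below as Theorem \ref{SMP}, with the adjoint system corrected in two small respects (Remark \ref{reading}).

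The use of $X_T$ as the control variable was developed for Lipschitz generators by El Karoui, Peng and Quenez \cite{EPQ01}, Ji and Zhou \cite{JZ}, and Ji and Peng \cite{JP}. It turns $X_0=x_0$ into a constraint, which \cite{JZ,JP,JX} handle by Ekeland's variational principle. For quadratic generators, solutions are usually differentiated by means of martingales of bounded mean oscillation (BMO) \cite{AIR,BC}, and the maximum principles of \cite{JX,HJX,HWZ} follow this route. Hu, Li and Wen \cite{HLW} recently replaced the BMO estimates by a change of measure, for generators convex in $z$ and without state constraints. We know of no proof of the theorem of Ji and Xu other than their own.

That proof has to overcome three difficulties, all caused by the unbounded derivatives of $f$. The state must be differentiated along a linear BSDE with unbounded coefficients. The derivatives at Ekeland's approximate minimizers must be shown to converge. Finally, the stochastic integrals in the duality relation must be shown to be martingales. These steps use the energy and reverse H\"older inequalities for BMO martingales, the estimates of \cite{BC}, and moments of the control whose order is dictated by a BMO norm.

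We avoid the first and third difficulties by the choice of perturbations. Let $\tau$ be the first time at which either $\int_0^t|\bar Z_s|^2ds$, computed along the optimal trajectory, or the adjoint flow becomes large. We change the terminal state only on $\{\tau=T\}$. By uniqueness, the state at time $\tau$ is then unchanged on $\{\tau<T\}$. All computations therefore take place on $[0,\tau]$, where two applications of It\^o's formula suffice. Nothing is lost, because the SMP is a pointwise statement and the events $\{\tau=T\}$ exhaust $\Omega$ as the threshold grows. The second difficulty disappears because $X_0=x_0$ consists of only $n$ scalar equations. Separation and Brouwer's theorem then yield multipliers from a derivative at the optimum alone.

The separate ingredients are known. Restricting variations to a set where the data are bounded is an old device in the calculus of variations. The locality of BSDEs is the zero-one law of Peng's $g$-evaluations \cite{Peng}. Our estimate combines an exponential test function, as in \cite{Kob}, with a random weight, as in \cite{EH}. The fixed point proof of the multiplier rule is classical: see Halkin \cite{Hal} and Pourciau \cite{Pou}, and Blot \cite{Blot} for costs that need not be continuous near the optimum. Our contribution is the observation that locality allows one to stop the perturbed equation, so that these elementary tools prove the whole theorem.

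Section 2 formulates the problem and recalls its well-posedness. Section 3 contains the proof. Section 4 recovers the application to utility maximization given in \cite{JX}.

\section{Preliminaries and problem formulation}

Fix $T>0$ and a $d$-dimensional Brownian motion $W$ on a complete probability space $(\Omega,\mathcal F,\PP)$, with augmented natural filtration $(\mathcal F_t)_{t\le T}$. In particular, $\mathcal F_0$ is trivial. Vectors and matrices carry the Euclidean scalar product and norm. We use the following spaces.

\smallskip
\noindent $L^m$: the $\mathcal F_T$-measurable, $\R^n$-valued $\xi$ with $\|\xi\|_m:=(\E|\xi|^m)^{1/m}<\infty$.

\noindent $\mathcal S^2$: the continuous adapted processes $\varphi$ with $\E\sup_{t}|\varphi_t|^2<\infty$.

\noindent $\mathcal M^2$: the progressively measurable processes $\varphi$ with $\E\int_0^T|\varphi_t|^2dt<\infty$.

\subsection{Classical formulation}

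Fix $x_0\in\R^n$, a nonempty convex set $K\subseteq\R^n$, and any exponent $m\in[2,\infty)$. In \cite{JX}, $m$ is a particular number $4\bar p^*>4$ determined by the coefficients. The processes $X,Y,Z,u$ in \eqref{fbsde} take values in $\R^n,\R,\R^d,\R^{n\times d}$, and the coefficients are deterministic. One minimizes $\E[h(X_T,Y_0)]$ over the progressively measurable $u$ such that $\E(\int_0^T|u_t|^2dt)^{m/2}<\infty$ and $X_T\in K$ a.s. The next two assumptions are those of \cite{JX}.

\begin{assumption}\label{A1}
(i) The functions $b,\sigma,f,h,\Phi$ are continuous, and continuously differentiable in the variables other than $t$.

(ii) The functions $\Phi,\Phi_x,b_x,b_u,\sigma_x,\sigma_u,f_y$ are bounded.

(iii) For some $L>0$, we have $|h_x|,|h_y|\le L(1+|x|+|y|)$ and
\[
\begin{aligned}
|f(t,x,0,0,u)|&\le L, & |f_x|&\le L(1+|y|+|z|^2),\\
|f_z|&\le L(1+|z|), & |f_u|&\le L(1+|y|+|z|).
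\end{aligned}
\]
\end{assumption}

\subsection{Backward formulation}

\begin{assumption}\label{A2}
For some $\alpha>0$ and all $t,x,u_1,u_2$,
\[
|\sigma(t,x,u_1)-\sigma(t,x,u_2)|\ge\alpha|u_1-u_2|.
\]
\end{assumption}

The map $u\mapsto\sigma(t,x,u)$ is then injective with closed range. Its derivative has an inverse of operator norm at most $1/\alpha$, so the range is also open, and the map is a bijection of $\R^{n\times d}$. The inverse $u=\tilde\sigma(t,x,\theta)$ is continuous, since $\alpha|\tilde\sigma(t',x',\theta')-u|\le|\theta'-\sigma(t',x',u)|$. By the implicit function theorem it is $C^1$ in $(x,\theta)$, with the bounded derivatives $-\sigma_u^{-1}\sigma_x$ and $\sigma_u^{-1}$. Put
\[
l(t,x,\theta)=-b(t,x,\tilde\sigma(t,x,\theta)),\qquad g(t,x,y,z,\theta)=f(t,x,y,z,\tilde\sigma(t,x,\theta)).
\]
These functions are continuous, they are $C^1$ in the variables other than $t$, and the chain rule gives
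\begin{equation}\label{growth}
\begin{gathered}
|l(t,0,0)|+|l_x|+|l_\theta|+|g(t,x,0,0,\theta)|+|g_y|\le C,\\
|g_x|\le C(1+|y|+|z|^2),\qquad |g_\theta|\le C(1+|y|+|z|),\qquad |g_z|\le C(1+|z|).
\end{gathered}
\end{equation}
With $\theta_t=\sigma(t,X_t,u_t)$, the two equations in \eqref{fbsde} become
\begin{equation}\label{state}
dV_t=-G(t,V_t,U_t)\,dt+U_t\,dW_t,\qquad
V=\begin{pmatrix}X\\Y\end{pmatrix},\quad
U=\begin{pmatrix}\theta\\Z^{\intercal}\end{pmatrix},\quad
G=\begin{pmatrix}l\\g\end{pmatrix}.
\end{equation}
The following standard statement is all that we use from the theory of BSDEs.

\begin{theorem}\label{wp}
Suppose that Assumptions \ref{A1} and \ref{A2} hold. Let $\tau\le T$ be a stopping time, and let $\xi\in L^2$ and a bounded real random variable $\zeta$ be $\mathcal F_\tau$-measurable. Then \eqref{state} has exactly one solution on $[0,\tau]$ such that $V_\tau=(\xi,\zeta)$, $V\in\mathcal S^2$, $U\in\mathcal M^2$ and $Y$ is bounded. The bound on $Y$ depends only on $T$, the constant in \eqref{growth}, and a bound on $|\zeta|$. For $\tau=T$, the map $\xi\mapsto X_0$ is Lipschitz on $L^2$.
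\end{theorem}

For $(X,\theta)$, this is the Lipschitz theory \cite[Section 2]{EPQ97} for the generator $\mathbf 1_{\{t\le\tau\}}l$. For $(Y,Z)$, it is the existence and uniqueness theorem for scalar BSDEs with a bounded terminal value and a progressively measurable generator $F$ satisfying
\[
|F(t,0,0)|\le C,\qquad |F(t,y,z)-F(t,y',z')|\le C|y-y'|+C(1+|z|+|z'|)|z-z'|,
\]
applied to $F=\mathbf 1_{\{t\le\tau\}}g(t,X_t,y,z,\theta_t)$; see \cite{Kob,BE} and \cite[Chapter 7]{Zhang}. The usual proofs of the latter theorem involve BMO martingales. It is needed, here as in \cite{JX}, to define the cost in the first place.

For $\xi\in L^2$, let $(V^\xi,U^\xi)$ solve \eqref{state} on $[0,T]$ with $V_T^\xi=(\xi,\Phi(\xi))$. Set $\mathcal U_{ad}=\{\xi\in L^m:\xi\in K\ \PP\text{-a.s.}\}$. The backward form of the problem, for which the SMP of \cite{JX} is stated, reads
\begin{equation}\label{problem}
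\text{minimize } J(\xi):=\E[h(\xi,Y_0^\xi)]\quad\text{over all }\xi\in\mathcal U_{ad}\text{ with }X_0^\xi=x_0.
\end{equation}

\section{Stochastic maximum principle}

Throughout this section, Assumptions \ref{A1} and \ref{A2} hold and $\bar\xi$ is optimal for \eqref{problem}. Its trajectory is $(\bar V,\bar U)$, and $l_x(t)$, $g_z(t)$, $G_U(t)$, etc.\ denote derivatives along it. Put $\rho_t=1+|\bar Z_t|$, so that $\rho\in\mathcal M^2$. Since $\bar Y$ is bounded, \eqref{growth} gives
\begin{equation}\label{coef}
|G_V(t)|\le C\rho_t^2,\qquad |G_U(t)|\le C\rho_t.
\end{equation}
The adjoint system for $P=(p,q)\in\R^n\times\R$ is $dP_t=G_V(t)^*P_t\,dt+(G_U(t)^*P_t)\,dW_t$, where $*$ denotes the adjoint of a linear map. In components,
\begin{equation}\label{adj}
\left\{
\begin{aligned}
dp_t&=\big(l_x(t)^{\intercal}p_t+g_x(t)q_t\big)dt+\Big(\sum_{i=1}^n p_t^i\,l^i_\theta(t)+q_t\,g_\theta(t)\Big)dW_t,\\
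dq_t&=g_y(t)q_t\,dt+q_t\,g_z(t)^{\intercal}dW_t.
\end{aligned}
\right.
\end{equation}
By \eqref{coef}, this is a linear equation $dP_t=(d\Xi_t)P_t$ driven by a continuous matrix-valued semimartingale $\Xi$. Such an equation has a unique continuous adapted solution for each initial value \cite[Chapter V, Theorem 7]{Protter}. Thus $P_t=M_tP_0$, where $M$ is the matrix solution with $M_0=I$.

For $a=(a_0,a_1)\in\R\times\R^n$, we solve \eqref{adj} with
\begin{equation}\label{init}
p_0=a_1,\qquad q_0=a_0\,\E[h_y(\bar\xi,\bar Y_0)],
\end{equation}
and define
\[
\Gamma^a:=p_T+q_T\Phi_x(\bar\xi)+a_0h_x(\bar\xi,\bar Y_0).
\]
This random vector depends linearly on $a$.

\subsection{Localized variations}

For integers $k>|I|$, set
\[
\tau_k=\inf\Big\{t\le T:\ |M_t|+\int_0^t\rho_s^2\,ds\ge k\Big\}\wedge T,\qquad
\mathcal H_k=\{\eta\in L^2:\ \eta=0\text{ a.s.\ on }\{\tau_k<T\}\},
\]
with $\inf\emptyset=\infty$. By continuity of paths, $|M_t|$ and $\int_0^t\rho_s^2ds$ are at most $k$ on $[0,\tau_k]$, and the events $\{\tau_k=T\}$ increase to an event of probability one. The spaces $\mathcal H_k$ increase with $k$, and $\mathbf 1_{\{\tau_k=T\}}\Gamma^a\in L^2$.

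In this subsection we fix $k$ and write $\tau=\tau_k$. Constants may depend on $k$, but not on $\eta$. For $\eta\in\mathcal H_k$, the prefix $\Delta$ denotes the value along the trajectory of $\bar\xi+\eta$ minus the value along that of $\bar\xi$. The first lemma is the reason for the definition of $\mathcal H_k$.

\begin{lemma}\label{local}
If $\eta\in\mathcal H_k$, then $\Delta V_\tau=\Delta V_T$, and both vanish on $\{\tau<T\}$.
\end{lemma}

\begin{proof}
The variable $\Delta V_T=(\eta,\Phi(\bar\xi+\eta)-\Phi(\bar\xi))$ vanishes on $\{\tau<T\}$, so it is $\mathcal F_\tau$-measurable. Use Theorem \ref{wp} to solve \eqref{state} on $[0,\tau]$ with terminal value $\bar V_\tau+\Delta V_T$, and continue by $(\bar V,\bar U)$ on $(\tau,T]$. The two pieces match whenever $\tau<T$. The result solves \eqref{state} on $[0,T]$ and ends at $\bar V_T+\Delta V_T$. By uniqueness, it is the trajectory of $\bar\xi+\eta$.
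\end{proof}

We measure increments by
\[
D_t:=\big(\rho_t^2|\Delta V_t|^2+|\Delta U_t|^2\big)^{1/2}.
\]
To bound $\Delta g$, change first $(x,\theta)$, keeping $(y,z)=(\bar Y_t,\bar Z_t)$, then $y$, and then $z$. By \eqref{growth},
\[
|\Delta g|\le C\big(\rho^2|\Delta X|+\rho|\Delta\theta|+|\Delta Y|+(\rho+|\Delta Z|)|\Delta Z|\big).
\]
As $l$ is Lipschitz and $\rho\ge1$, there is therefore $C_0>0$ such that
\begin{equation}\label{incr}
|\Delta l|\le C_0\rho D,\qquad |\Delta g|\le C_0\big(\rho D+|\Delta Z|^2\big).
\end{equation}
These pointwise bounds hold for arbitrary increments $(\Delta V,\Delta U)$ of $(\bar V_t,\bar U_t)$.

\begin{lemma}\label{energy}
For $\eta\in\mathcal H_k$, we have $|\Delta V_0|^2+\E\int_0^\tau D_t^2\,dt\le C\|\eta\|_2^2$.
\end{lemma}

\begin{proof}
Let $\lambda=4C_0$ and $\psi(x,y)=|x|^2+2\lambda^{-2}(\cosh\lambda y-1)$. Then
\[
\tfrac12\psi_{yy}-C_0|\psi_y|=\cosh\lambda y-\tfrac12|\sinh\lambda y|\ge\tfrac12.
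\]
By Theorem \ref{wp}, $\Delta Y$ is bounded uniformly in $\eta$. Hence $|\Delta V|^2\le\psi(\Delta V)\le C|\Delta V|^2$ and $|\nabla\psi(\Delta V)|\le C|\Delta V|$. By \eqref{incr} and Young's inequality, the drift of $\psi(\Delta V_t)$ satisfies
\[
\begin{aligned}
|\Delta\theta|^2+\tfrac12\psi_{yy}|\Delta Z|^2-\langle\nabla\psi,\Delta G\rangle
&\ge\tfrac12|\Delta U|^2-C\rho|\Delta V|D\\
&\ge\tfrac14D^2-\kappa\rho^2\psi(\Delta V),
\end{aligned}
\]
with $\kappa=C^2+\frac12$. The weight $\Lambda_t=\exp(\kappa\int_0^t\rho_s^2ds)$ lies in $[1,e^{\kappa k}]$ on $[0,\tau]$, so It\^o's formula for $\Lambda_t\psi(\Delta V_t)$ gives
\[
\psi(\Delta V_0)+\frac14\int_0^\tau D_t^2\,dt+\int_0^\tau\Lambda_t\nabla\psi(\Delta V_t)^{\intercal}\Delta U_t\,dW_t\le e^{\kappa k}\psi(\Delta V_\tau).
\]
The stochastic integral has mean zero by the Burkholder--Davis--Gundy inequality, because $\Delta V\in\mathcal S^2$ and $\Delta U\in\mathcal M^2$. The right-hand side is at most $C|\eta|^2$, by Lemma \ref{local} and the boundedness of $\Phi_x$. Taking expectations proves the claim.
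\end{proof}

All Taylor remainders are handled by the following familiar consequence of dominated convergence.

\begin{lemma}\label{taylor}
Let $(S,\nu)$ be a finite measure space and $0\le\varrho\in L^2(\nu)$. Let $R(s,e)$, for $s\in S$ and $e\in\R^N$, be jointly measurable, with $|R(s,e)|\le\varrho(s)|e|+C|e|^2$. Suppose that $R(s,e)=o(|e|)$ as $e\to0$, for each $s$. Then
\[
\int_S|R(s,e(s))|\,d\nu=o\big(\|e\|_{L^2(\nu)}\big)\quad\text{as }e\to0\text{ in }L^2(\nu;\R^N).
\]
\end{lemma}

\begin{proof}
Let $e_j\to0$ in $L^2(\nu)$. It suffices to prove the claim along a subsequence, so we may assume that $e_j\to0$ a.e. Put $r_j=\min\{\varrho,|R(\cdot,e_j)|/|e_j|\}$, with $0/0=0$. Then $|R(\cdot,e_j)|\le r_j|e_j|+C|e_j|^2$, and $r_j\to0$ in $L^2(\nu)$ by dominated convergence. Now apply the Cauchy--Schwarz inequality.
\end{proof}

We can now expand the cost and the constraint together.

\begin{proposition}\label{expansion}
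For each $a\in\R^{1+n}$, as $\eta\to0$ in $\mathcal H_k$,
\begin{equation}\label{exp}
a_0\big(J(\bar\xi+\eta)-J(\bar\xi)\big)+\big\langle a_1,X_0^{\bar\xi+\eta}-x_0\big\rangle=\E\langle\Gamma^a,\eta\rangle+o(\|\eta\|_2).
\end{equation}
\end{proposition}

\begin{proof}
Let $P$ solve \eqref{adj}--\eqref{init}, and put $R_t=\Delta G_t-G_V(t)\Delta V_t-G_U(t)\Delta U_t$. By It\^o's formula,
\[
d\langle P_t,\Delta V_t\rangle=-\langle P_t,R_t\rangle\,dt+\big(P_t^{\intercal}\Delta U_t+\Delta V_t^{\intercal}(G_U(t)^*P_t)\big)dW_t.
\]
On $[0,\tau]$ we have $|P_t|\le k|P_0|$. By \eqref{coef}, the integrand of $dW$ is thus at most $CD_t$ in norm, and it is square integrable by Lemma \ref{energy}. Lemma \ref{local} gives $\langle P_\tau,\Delta V_\tau\rangle=\langle P_T,\Delta V_T\rangle$. Hence
\[
\langle P_0,\Delta V_0\rangle=\E\big[\langle p_T,\eta\rangle+q_T\big(\Phi(\bar\xi+\eta)-\Phi(\bar\xi)\big)\big]+\E\int_0^\tau\langle P_t,R_t\rangle\,dt.
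\]

Regard the Taylor remainder $R_t$ as a function of $e=(\rho_t\Delta V_t,\Delta U_t)$, whose norm is $D_t$. It is $o(|e|)$ for each $(t,\omega)$, and $|R_t|\le C(\rho_t|e|+|e|^2)$ by \eqref{coef} and \eqref{incr}. Apply Lemma \ref{taylor} on $S=\{(t,\omega):t\le\tau(\omega)\}$ with $\nu=dt\otimes\PP$. Together with Lemma \ref{energy}, it gives $\E\int_0^\tau|R_t|dt=o(\|\eta\|_2)$.

On $S=\Omega$, Lemma \ref{taylor} applies to the remainder of $\Phi$, with $e=\eta$ and $\varrho$ constant. Since $|q_T|\le k|P_0|$ where $\eta\ne0$, we obtain
\begin{equation}\label{exp1}
\langle a_1,\Delta X_0\rangle+q_0\Delta Y_0=\E\langle p_T+q_T\Phi_x(\bar\xi),\eta\rangle+o(\|\eta\|_2).
\end{equation}
It also applies to the remainder of $h$, with $e=(\eta,\Delta Y_0)$ and $\varrho=C(1+|\bar\xi|)$. As $|\Delta Y_0|\le C\|\eta\|_2$ by Lemma \ref{energy},
\begin{equation}\label{exp2}
J(\bar\xi+\eta)-J(\bar\xi)=\E\langle h_x(\bar\xi,\bar Y_0),\eta\rangle+\E[h_y(\bar\xi,\bar Y_0)]\,\Delta Y_0+o(\|\eta\|_2).
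\end{equation}
Add $a_0$ times \eqref{exp2} to \eqref{exp1}. The terms in $\Delta Y_0$ cancel by \eqref{init}, and \eqref{exp} follows.
\end{proof}

\subsection{Variational inequality}

The admissible localized variations form the set
\[
\mathcal C:=\Big\{\eta\in\bigcup_k\mathcal H_k:\ \bar\xi+\eta\in\mathcal U_{ad}\Big\},
\]
which is convex and contains $0$. The next argument uses only $n+1$ elements of $\mathcal C$, so it requires no uniformity in $k$.

\begin{theorem}\label{VI}
Suppose that Assumptions \ref{A1} and \ref{A2} hold and that $\bar\xi$ is optimal for \eqref{problem}. Then there is $a=(a_0,a_1)\ne0$ with $a_0\ge0$ such that $\E\langle\Gamma^a,\eta\rangle\ge0$ for every $\eta\in\mathcal C$.
\end{theorem}

\begin{proof}
Define a linear map $\mathcal L=(\mathcal L_0,\mathcal L_1):\bigcup_k\mathcal H_k\to\R\times\R^n$ by $\langle a,\mathcal L\eta\rangle=\E\langle\Gamma^a,\eta\rangle$ for all $a$. The set
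\[
Q=\{\mathcal L\eta+(s,0):\ \eta\in\mathcal C,\ s\ge0\}\subseteq\R^{1+n}
\]
is convex and contains $0$. If $0$ is not an interior point of $Q$, there is $a\ne0$ with $\langle a,\cdot\rangle\ge0$ on $Q$. Taking $(\eta,s)=(0,1)$ gives $a_0\ge0$, and taking $s=0$ gives the desired inequality.

Suppose instead that $0$ is an interior point. Then $Q$ contains $\{-\delta\}\times\Sigma$ for some $\delta>0$ and some $n$-simplex $\Sigma\subset\R^n$ having $0$ in its interior. For each vertex $w$ of $\Sigma$, choose $\eta(w)\in\mathcal C$ with
\[
\mathcal L_0\eta(w)\le-\delta,\qquad \mathcal L_1\eta(w)=w.
\]
Extend $w\mapsto\eta(w)$ affinely to $\Sigma$. Both relations persist, and the values form a bounded subset of a single $\mathcal H_k$. For $0<\varepsilon\le1$, the control $\xi(\varepsilon,w)=\bar\xi+\varepsilon\eta(w)$ belongs to $\mathcal U_{ad}$. Proposition \ref{expansion}, with $a$ running through the coordinate vectors, shows that as $\varepsilon\to0$,
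\[
\frac{J(\xi(\varepsilon,w))-J(\bar\xi)}{\varepsilon}\le-\delta+o(1),\qquad
\frac{X_0^{\xi(\varepsilon,w)}-x_0}{\varepsilon}=w+o(1),
\]
uniformly in $w\in\Sigma$. So for small $\varepsilon$, every $\xi(\varepsilon,w)$ costs less than $\bar\xi$, and
\[
w\longmapsto w-\varepsilon^{-1}\big(X_0^{\xi(\varepsilon,w)}-x_0\big)
\]
maps $\Sigma$ into itself. This map is continuous by Theorem \ref{wp}, so it has a fixed point $w$ by Brouwer's theorem. Then $X_0^{\xi(\varepsilon,w)}=x_0$, which contradicts the optimality of $\bar\xi$.
\end{proof}

\subsection{Maximum principle}

\begin{theorem}\label{SMP}
Suppose that Assumptions \ref{A1} and \ref{A2} hold, that $K$ is nonempty and convex, and that $m\in[2,\infty)$. Let $\bar\xi$ be optimal for \eqref{problem}. Then there are $a_0\ge0$ and $a_1\in\R^n$, not both zero, such that $\PP$-a.s.,
\begin{equation}\label{smp}
\big\langle p_T+q_T\Phi_x(\bar\xi)+a_0h_x(\bar\xi,\bar Y_0),\,v-\bar\xi\big\rangle\ge0\quad\text{for all }v\in K,
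\end{equation}
where $(p,q)$ is the unique solution of \eqref{adj}--\eqref{init}.
\end{theorem}

\begin{proof}
Take $a$ from Theorem \ref{VI}. Given $v\in K$ and $k$, let $A=\{\tau_k=T\}\cap\{\langle\Gamma^a,v-\bar\xi\rangle<0\}$. Then $\mathbf 1_A(v-\bar\xi)\in\mathcal C$, so $\E[\mathbf 1_A\langle\Gamma^a,v-\bar\xi\rangle]\ge0$, which forces $\PP(A)=0$. Letting $k\to\infty$ gives $\langle\Gamma^a,v-\bar\xi\rangle\ge0$ a.s. Outside one null set, this holds for all $v$ in a countable dense subset of $K$, and hence for all $v\in K$.
\end{proof}

Letting $v$ range over a ball around $\bar\xi(\omega)$ gives the interior condition.

\begin{corollary}\label{interior}
In the setting of Theorem \ref{SMP}, $p_T+q_T\Phi_x(\bar\xi)+a_0h_x(\bar\xi,\bar Y_0)=0$ a.s.\ on $\{\bar\xi\notin\partial K\}$.
\end{corollary}

\begin{remark}\label{reading}
For $m=4\bar p^*$, Theorem \ref{SMP} is \cite[Theorem 3.12]{JX}, with two corrections to the adjoint system displayed in the arXiv version. First, the products denoted there by $l_x(t)p_t$ and $l_\theta(t)p_t$ appear in \eqref{adj} in the transposed form required by It\^o's formula. There is no difference when $n=1$.

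Second, the initial value printed there is $q_0=a_0h_y(\bar\xi,\bar Y_0)$. It agrees with \eqref{init} whenever it is $\mathcal F_0$-measurable, as it must be for an adapted solution to exist. In general the expectation cannot be omitted. Take $n=d=1$, $b=f=0$, $\sigma=u$, $x_0=0$, $K=[-2,2]$, $\Phi(x)=x$ on $K$, and $h(x,y)=\cos(\pi x)+xy$. Every feasible $\xi$ has $Y_0^\xi=\E\xi=0$, so $\bar\xi=\operatorname{sgn}W_T$ is optimal. At the optimum $h_x=0$ and $h_y=\bar\xi$, and $(p,q)$ is constant in time. Without the expectation, \eqref{smp} would give $a_1+a_0\bar\xi=0$ a.s., and so $a_0=a_1=0$.
\end{remark}

\begin{remark}
The theorem is stated in \cite{JX} for every nonempty convex $K$. Ekeland's principle requires $\mathcal U_{ad}$ to be complete, and constant controls show that this fails unless $K$ is closed. The proof above does not use closedness. On the other hand, it does not reproduce the auxiliary results of \cite{JX}, such as the moment bounds for $(p,q)$ on $[0,T]$ or the expansion of the state in all admissible directions. They are not part of the SMP.
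\end{remark}

\section{An application to recursive utility with bankruptcy prohibition}

We close by deriving the formula of \cite[Section 4]{JX} for the optimal terminal wealth, in the case of continuous market coefficients and initial wealth $x_0>0$. Let $n=1$, $K=[0,\infty)$, $h(x,y)=-y$, $\Phi=\arctan$, and
\[
b=(r_t-c)x+u\phi_t,\qquad \sigma=u,\qquad f=\Upsilon(cx)-\beta y-\frac\gamma2|z|^2.
\]
Here $c,\beta,\gamma>0$, and the interest rate $r$ and the risk premium $\phi$ are deterministic and continuous. The utility $\Upsilon$ is bounded and has a bounded continuous derivative. Assumptions \ref{A1} and \ref{A2} then hold.

Suppose that $\bar\xi$ is optimal, and take $a$ from Theorem \ref{SMP}. If $a_0=0$, then $q\equiv0$ and $p_T$ is a positive multiple of $a_1\ne0$. Corollary \ref{interior} then gives $\bar\xi=0$, so $\bar X\equiv0$, contrary to $x_0>0$. Hence $q_0=-a_0<0$, and therefore $q_T<0$. By \eqref{smp},
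\[
p_T+\frac{q_T}{1+\bar\xi^2}\ge0\quad\text{a.s., with equality on }\{\bar\xi>0\}.
\]
It follows that $p_T>0$ and
\[
\bar\xi=\sqrt{\Big(-\frac{q_T}{p_T}-1\Big)^+}.
\]

\end{document}
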